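# Exact learning coefficients of free-fermion quantum circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian generalization loss of a singular model is governed by its learning coefficient. Parametrized quantum circuits are singular models, but their capacity is usually measured by the maximal rank of the Fisher information matrix. We ask whether the singularities of a circuit keep the loss below the value suggested by this rank, and up to what depth. We answer this for brickwork circuits of real or complex Givens rotations on $N$ qubits, acting on a full-rank input with one domain wall after qubit $k$. For every size, depth and realizable true state, the learning coefficient is $\frac{\beta}{2}\min\{\kappa,k(N-k)\}$. Here $\beta=1$ or $2$, and $\kappa$ counts the comparisons of unequal bits when the circuit is run as a sorting network on a binary word attached to the true state. The Fisher rank saturates at depth $N-1$, whereas the learning coefficient saturates for all true states only at depth $2k(N-k)-1$. We deduce the corresponding learning curves in quantum relative entropy. For an input with distinct occupation probabilities, we show that the coefficient at the input grows as the square root of the depth.

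## I. Introduction

Bayesian prediction with a realizable regular model has expected excess loss asymptotic to half the number of parameters divided by the sample size $n$. For singular models, Watanabe [1] showed that the loss is $\lambda/n+o(1/n)$, where the *learning coefficient* $\lambda$ is a real log canonical threshold. Computing $\lambda$ for a whole family of architectures is difficult. Leading solved cases are reduced rank regression [2] and deep linear networks [3, 4], which have recently been revisited through arc spaces [5] and small-ball probabilities [6].

Yano, Maeda and Yamamoto [7] brought this theory to quantum state estimation. They name quantum neural networks among the models of interest, and suggest that stronger singularities improve generalization. Their computed examples have one qubit, and the singularities are introduced through a chosen reparametrization. Kariya [8] has since applied singular asymptotics to quantum source discrimination.

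The literature on parametrized circuits uses a different measure of capacity, the maximal rank of the quantum Fisher information matrix [9, 10]. This rank increases with the depth until it saturates, and the circuit is then called *overparametrized* [10]. The two viewpoints suggest a question.

> Do the singularities created by a circuit architecture itself lower the generalization loss? If so, does the gain end when the circuit becomes overparametrized?

We give an exact answer for brickwork circuits of Givens rotations, the gates used to prepare Hartree–Fock states [11]. At half filling, the singularities can lower the loss by a factor of about $N/2$ at the overparametrization depth $N-1$, and some gain remains until depth $N^2/2-1$. To our knowledge, this is the first exact computation of learning coefficients for a family of quantum circuits of arbitrary width and depth.

We do not construct a resolution of singularities. We instead estimate the probability that a random circuit nearly prepares the true state. The parametrization is a Bott–Samelson map, and our upper bound on $\lambda$ rests on the cell structure of its fibers, known from Deodhar [12] and Gaussent [13]. The main work is the matching lower bound. It follows the orders of magnitude of certain eigenvalues through the circuit and solves the resulting optimization problem exactly. These orders are analogs of the plane partitions that Docampo and Nigro [14] used to compute thresholds of Schubert varieties. The general principle that long products have milder singularities is developed by Glazer and Hendel [15].

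Section II recalls the statistical framework. Section III states the results with proof sketches, Section IV gives examples, and Section V lists open questions. Complete proofs are in Appendices A–C.

## II. Preliminaries

### A. Bayesian estimation of quantum states

We use the setting of [7]. A fixed tomographically complete measurement $\{\Pi_x\}$ is applied to $n$ copies of a true state $\rho$, producing i.i.d. outcomes $X^n$ with density $q(x)=\operatorname{Tr}(\Pi_x\rho)$. A model $\sigma(\theta)$ with prior $\pi$ has likelihood $p(x|\theta)=\operatorname{Tr}(\Pi_x\sigma(\theta))$. Writing $\mathbb E_\theta$ for the posterior mean, the Bayesian mean state and the quantum generalization loss are
$$
\sigma_B=\mathbb E_\theta[\sigma(\theta)],\qquad G_n^Q=-\operatorname{Tr}(\rho\log\sigma_B)=S(\rho)+D(\rho\|\sigma_B).
$$
We assume that $\rho$ is *realizable*, meaning that $\rho=\sigma(\theta_0)$ for some $\theta_0$. Put
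$$
K(\theta)=\mathrm{KL}(q\|p(\cdot|\theta)),\qquad K^Q(\theta)=D(\rho\|\sigma(\theta)).
$$

### B. Singular learning theory

The learning coefficient $\lambda$ is minus the largest pole of $\int K^z\,d\pi$. We use the following special case of Watanabe's theorems.

**Proposition II.1** ([1, Chapter 6 and Section 7.1]). *Suppose that the parameter set is a compact box, the prior density is analytic, and $q$ is realizable. Suppose that $\log(q(x)/p(x|\theta))$ extends holomorphically to a complex neighborhood of the box, with a bound uniform in $x$. Then:*

1. *$\pi(K\le\eta)=\eta^{\lambda+o(1)}$ as $\eta\to0$.*
2. *$\mathbb E_{X^n}\,\mathrm{KL}(q\|\mathbb E_\theta[p(\cdot|\theta)])=\lambda/n+o(1/n)$.*
3. *$n\,\mathbb E_\theta[K]$ converges in law, and its expectation converges to the finite expectation of the limit.*

## III. Main results

### A. The circuit model

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and put $\beta=\dim_{\mathbb R}\mathbb F$. Fix $k,\ell\ge1$, $N=k+\ell$ and a depth $T\ge1$. A *gate on bond $j$* is an element of $SO(2)$ if $\beta=1$, or of $SU(2)$ if $\beta=2$, acting on coordinates $j,j+1$ of $\mathbb F^N$. Set
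$$
B_s=\{1\le j\le N-1:\ j\equiv k+T-s \pmod 2\},\qquad U(\theta)=U_1U_2\cdots U_T,
$$
where the layer $U_s$ has one gate on each bond of $B_s$. Layers are thus numbered from the output, and the layer applied first contains bond $k$. Under the prior, the gates are independent and Haar distributed.

Let $\Gamma(U)$ be the action of $U$ on the fermionic Fock space $\bigwedge\mathbb C^N\cong(\mathbb C^2)^{\otimes N}$. Each gate acts there on two neighboring qubits. The model is
$$
\sigma(\theta)=\Gamma(U(\theta))\,\rho_0\,\Gamma(U(\theta))^\dagger,\qquad \rho_0=\bigotimes_{j=1}^N\operatorname{diag}(1-p_j,p_j),\qquad 0<p_j<1.
$$
Except in Theorem III.5, the input has one domain wall: $p_j=p$ for $j\le k$, and $p_j=p'\ne p$ for $j>k$.

Let $E_j$ be the span of the first $j$ coordinate vectors. The state $\sigma(\theta)$ depends only on the subspace $V=U(\theta)E_k$, and we denote it by $\rho_V$. As $V$ ranges over all $k$-dimensional subspaces, these states form a manifold $\mathcal M$, a Grassmannian of real dimension $\beta k\ell$. The true state is $\rho=\rho_W$.

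### B. The learning coefficient

**Definition III.1.** The *word* of $W$ is $b_1\cdots b_N\in\{0,1\}^N$, where
$$
b_j=\dim(W\cap E_j)-\dim(W\cap E_{j-1}).
$$
For $s=1,\dots,T$ in turn, compare the bits in positions $j,j+1$ for every $j\in B_s$, and replace $01$ by $10$. The number of comparisons in which the two bits are unequal is denoted by $\kappa_T(W)$.

This procedure is odd–even transposition sort. A comparison of $10$ is counted even though it changes nothing.

**Theorem III.2.** *For all $k,\ell,T$, every realizable $\rho_W$, and every tomographically complete measurement,*
$$
\lambda=\frac\beta2\min\{\kappa_T(W),\ k\ell\}.
$$

*Proof sketch.* Running the circuit backward moves $W$ randomly. It ends within $\varepsilon$ of $E_k$ with probability $\varepsilon^{2\lambda+o(1)}$. One can force this event by tuning $\kappa_T(W)$ gates, or alternatively by tuning at most $k\ell$ gates. For the converse, we attach an interlacing array of exponents to the moving subspace. A determinant identity bounds the probability of each change of the array. A telescoping inequality then shows that no sequence of arrays is cheaper than both strategies. The full proof is in Appendices B, C.1 and C.2. ∎

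For comparison with the Fisher rank, put
$$
M_T=\#\{(a,b):1\le a\le k,\ 1\le b\le\ell,\ a+b\le T+1\}.
$$

**Corollary III.3.**

1. *The maximal rank of the classical or quantum Fisher information matrix is $\beta M_T$. It equals $\beta k\ell$ exactly when $T\ge N-1$.*
2. *If $\rho=\rho_0$, then $\lambda=\frac\beta2\min\{\lceil T/2\rceil,k\ell\}$. No realizable state has a smaller coefficient. Hence $\lambda=\beta k\ell/2$ for all realizable states exactly when $T\ge2k\ell-1$.*
3. *Let $T_0\le\min\{T,N-1\}$ with $T-T_0$ even. For almost every circuit of depth $T_0$ preparing the true state,*
$$
\lambda=\frac\beta2\min\Big\{M_{T_0}+\frac{T-T_0}{2},\ k\ell\Big\}.
$$

Two superfluous layers contain $N-1$ gates. By part 3, until saturation they cost as much as a single gate.

### C. The quantum generalization loss

Let $J^Q$ and $J$ be the Hessians at $\sigma=\rho$ of $D(\rho\|\sigma)$ and of the measured KL divergence. Let $r_-$ and $r_+$ be the minimum and maximum of $J^Q[X]/J[X]$ over nonzero tangent vectors $X$ to $\mathcal M$ at $\rho$. These positive numbers do not depend on $T$.

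**Theorem III.4.** *With $\lambda$ as in Theorem III.2,*
$$
r_-\lambda+o(1)\ \le\ n\big(\mathbb E_{X^n}[G_n^Q]-S(\rho)\big)\ \le\ r_+\lambda+o(1).
$$
*Suppose that the measurement uses a Haar random basis, or that it uses a random Clifford basis and $W$ is a coordinate subspace. Then $r_-=r_+=r$, and*
$$
\mathbb E_{X^n}[G_n^Q]=S(\rho)+\frac{r\beta}{2n}\min\{\kappa_T(W),k\ell\}+o(1/n).
$$

*Proof sketch.* To leading order, $\sigma_B-\rho$ is tangent to $\mathcal M$, so the quantum and classical losses can be compared through their Hessians. Symmetry makes the Hessians proportional in the two stated cases. See Appendix C.4. ∎

A regular parametrization of $\mathcal M$ has coefficient $r\beta k\ell/2$. For $N-1\le T<2k\ell-1$, the circuit represents exactly the same states, yet its loss at $\rho_0$ is smaller by the factor $k\ell/\lceil T/2\rceil$.

### D. Inputs with distinct occupation probabilities

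**Theorem III.5.** *Let $p_1,\dots,p_N$ be distinct, let the odd bonds act first, and let $\rho=\rho_0$. For all $N\ge2$ and $T\ge1$,*
$$
\tfrac1{200}\,N\min\{\sqrt T,N\}\ \le\ \lambda\ \le\ 3N\min\{\sqrt T,N\}.
$$

*Proof sketch.* Cutting the chain into blocks of length about $\sqrt T$ gives the upper bound. For the lower bound, we weight the one-gate estimates by subsolutions of a discrete heat equation. See Appendix C.5. ∎

The circuit has about $NT/2$ gates, so $\lambda$ grows much more slowly than the number of parameters. Shou et al. [16] found diffusive behavior of entanglement and approximate complexity in typical circuits of this form. Theorem III.5 concerns a different quantity, the exponent of a rare event.

## IV. Concrete examples

All examples have $\beta=1$.

**Example IV.1 (a regular case).** Let $N=2$ and $T=1$, with the angle taken modulo $\pi$. Put $h=\log\frac{p(1-p')}{p'(1-p)}$. Then $K^Q=(p-p')h\sin^2\theta$ and $\lambda=1/2$, and the coefficient of $1/n$ is $J^Q/(2J)$.

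This differs from the coefficient $(J^Q-I^Q/2)/J$ given by [7, Theorem III.2], where $I^Q=\operatorname{Tr}\rho(\partial_\theta\log\sigma)^2$. Here $I^Q/J^Q=(h/2)\coth(h/2)$. That coefficient is therefore negative for $h\ge4$, so it cannot describe this noncommuting model. We do not use the expansions of [7].

**Example IV.2 (a singular case).** Let $N=3$, $k=1$, $T=3$ and $\rho=\rho_0$. Then
$$
K\asymp(\sin\theta_1\cos\theta_3+\cos\theta_1\cos\theta_2\sin\theta_3)^2+\sin^2\theta_2\sin^2\theta_3 .
$$
Near the origin this has the form $z^2+\theta_2^2\theta_3^2$, whose threshold is $1$. This agrees with $\kappa_3=k\ell=2$.

**Example IV.3 (using the sorting rule).** Let $N=6$, $k=3$, $T=6$, and let the word be $101010$. It becomes $110100$ and then $111000$. The six layers contribute $2,1,0,1,0,1$ unequal comparisons. Thus $2\lambda=5$, while the maximal Fisher rank is $9$.

**Example IV.4 (twenty qubits).** For $N=20$, $k=10$ and $\rho=\rho_0$:

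| Depth | Parameters | Maximal Fisher rank | $2\lambda$ |
|---|---|---|---|
| 10 | 95 | 55 | 5 |
| 19 | 180 | 100 | 10 |
| 60 | 570 | 100 | 30 |
| 199 | 1890 | 100 | 100 |

## V. Conclusion and open questions

We determined the learning coefficient of domain-wall Givens circuits at every depth and every realizable state. At half filling, expressivity saturates at a depth linear in $N$, while the benefit of singularities lasts until a depth quadratic in $N$. This benefit occurs at structured true states, such as those prepared by shallow circuits. A generic point of $\mathcal M$ has the regular coefficient $\beta k\ell/2$.

Three problems remain. First, our method does not give the multiplicity of the pole at $-\lambda$, which controls the $\log\log n$ term of the free energy. Second, Theorem III.5 determines $\lambda$ only up to absolute constants. Third, the moment bound below applies to any arrangement of nearest-neighbor gates, but our solution of the optimization problem uses the brickwork layout.

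## Appendix A: Fundamental conditions

Constants $c,C>0$ may depend on the circuit, the states and the measurement, but not on $\varepsilon$ or $n$. The number of gates is $L$, the orthogonal projection onto $V$ is $P_V$, and $\|\cdot\|$ is the operator norm.

All model states lie in a compact convex set $\mathcal C=\{\sigma\ge c_0I,\ \operatorname{Tr}\sigma=1\}$ with $c_0>0$. Choose the base measure on outcomes so that $\operatorname{Tr}\Pi_x=1$. In Euler angles, $p(x|\theta)$ is then a trigonometric polynomial with uniformly bounded coefficients and values in $[c_0,1]$. The Haar density is analytic. Hence Proposition II.1 applies.

On $\mathcal C$, both $D(\rho\|\sigma)$ and the measured KL divergence are smooth and vanish only at $\rho$. Their Hessians there are positive definite, in the second case by tomographic completeness. Therefore
$$
K(\theta)\asymp K^Q(\theta)\asymp\|\sigma(\theta)-\rho\|^2. \tag{A1}
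$$

Put $A=U(\theta_0)^{-1}U(\theta)$. If $\hat n_j$ is the occupation of the mode $U(\theta)e_j$, then
$$
\log\sigma(\theta)=\sum_j\big[\hat n_j\log p_j+(1-\hat n_j)\log(1-p_j)\big],\qquad \operatorname{Tr}(\rho\hat n_j)=\sum_i|A_{ij}|^2p_i .
$$
With $\mathrm{kl}$ the Bernoulli divergence, this gives
$$
K^Q(\theta)=\sum_{i,j}|A_{ij}|^2\,\mathrm{kl}(p_i\|p_j). \tag{A2}
$$
For a domain wall, it follows that $K\asymp\|P_{UE_k}-P_W\|^2$. Define $W_s=U_s^{-1}\cdots U_1^{-1}W$, with $W_0=W$. Proposition II.1(1) becomes
$$
\pi(\mathcal A_\varepsilon)=\varepsilon^{2\lambda+o(1)},\qquad \mathcal A_\varepsilon=\{\|P_{W_T}-P_{E_k}\|\le\varepsilon\}. \tag{A3}
$$

## Appendix B: Mathematical tools

### 1. Profiles and histories

A *profile* is a sequence $d_0=0,d_1,\dots,d_N=k$ with increments $b_j\in\{0,1\}$. It has a *peak* at $j$ if $b_jb_{j+1}=10$, and a *valley* if $b_jb_{j+1}=01$. The profile of $V$ is $d_j(V)=\dim(V\cap E_j)$. The largest profile is $\bar d_j=\min\{j,k\}$, and only $E_k$ has it.

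**Lemma B.1.** *Let $g$ be a gate on bond $j$. The profiles of $V$ and $g^{-1}V$ agree away from $j$, and agree everywhere if $b_j=b_{j+1}$. Otherwise, $g^{-1}V$ has a peak at $j$ for $g$ in one coset of the diagonal subgroup, which has codimension $\beta$. It has a valley there for all other $g$.*

*Proof.* We have $d_i(g^{-1}V)=\dim(V\cap gE_i)$, and $gE_i=E_i$ for $i\ne j$. Let $Y$ be the image of $V\cap E_{j+1}$ in $E_{j+1}/E_{j-1}\cong\mathbb F^2$. Its dimension is $b_j+b_{j+1}$. If $v$ is the first column of $g$, then
$$
d_j(g^{-1}V)=d_{j-1}(V)+\dim(Y\cap\mathbb Fv).
$$
This depends on $g$ only when $Y$ is a line. In that case a peak occurs exactly when $v\in Y$. ∎

A *history* is a sequence of profiles $d(0),\dots,d(T)=\bar d$ such that $d_j(s)=d_j(s-1)$ for $j\notin B_s$. Its *weight* is the number of pairs $(s,j)$ with $s\ge1$ and $j\in B_s$ for which $d(s)$ has a peak at $j$. If $W$ is realizable, a realizing circuit gives a history starting at $d(W)$.

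**Lemma B.2.** *If a history of weight $w$ starts at $d(W)$, then $W$ is realizable and $\pi(\mathcal A_\varepsilon)\ge c\,\varepsilon^{\beta w}$.*

*Proof.* Reveal the gates one at a time, starting with layer 1. Maintain an auxiliary subspace, initially $W$, that follows the history.

When a peak is prescribed, require the actual gate to lie within $\varepsilon/(2L)$ of the coset that Lemma B.1 assigns to the auxiliary subspace. This has conditional probability at least $c\varepsilon^\beta$. Update the auxiliary subspace using a nearest element of the coset. At all other gates, update it using the actual gate, which almost surely gives the prescribed profile.

The auxiliary subspace ends at $E_k$, so $W$ is realizable. Each gate increases the distance between the actual and auxiliary projections by at most $\varepsilon/L$. Hence $\mathcal A_\varepsilon$ occurs. ∎

*Raising* a profile on $B_s$ turns all its valleys in $B_s$ into peaks, and *lowering* does the opposite. These operations are given by
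$$
d_j\mapsto\min\{d_{j-1}+1,d_{j+1}\},\qquad d_j\mapsto\max\{d_{j-1},d_{j+1}-1\},
$$
so both preserve the pointwise order.

**Lemma B.3.** *If $W$ is realizable, then there is a history from $d(W)$ of weight $\kappa_T(W)$, and one of weight at most $k\ell$.*

*Proof.* Sorting raises the profile on $B_1,\dots,B_T$ in turn. By monotonicity, the resulting sequence dominates every history from $d(W)$, so it ends at $\bar d$. This *sorting history* has weight $\kappa_T(W)$.

Next set $d^*(T)=\bar d$, and obtain $d^*(s-1)$ by lowering $d^*(s)$ on $B_s$. Every history dominates $d^*$, so $d(W)\ge d^*(0)$. Each peak counted in the weight of $d^*$ changes $\sum_jd^*_j$ by one, always in the same direction. This sum has a range of length $k\ell$, so the weight of $d^*$ is at most $k\ell$.

Let $d^-(s)$ be obtained by lowering $d(W)$ on $B_1,\dots,B_s$ in turn. Then $\max\{d^-,d^*\}$ is a history from $d(W)$. If the maximum of two profiles has a peak at $j$, so does a profile attaining the maximum at $j$. Since $d^-(s)$ has no peak in $B_s$, the weight of this history is at most that of $d^*$. ∎

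The last construction uses only $d(W)\ge d^*(0)$. Together with Lemma B.2, it shows that
$$
W\text{ is realizable}\iff d(W)\ge d^*(0). \tag{B1}
$$

### 2. Patterns and a moment bound

A *pattern* is a Gelfand–Tsetlin array $x=(x^j_i)_{1\le i\le j\le N}$ of real numbers satisfying
$$
x^{j+1}_i\ge x^j_i\ge x^{j+1}_{i+1},\qquad x^N=(\underbrace{1,\dots,1}_{k},\underbrace{0,\dots,0}_{\ell}).
$$
We identify a profile $d$ with the pattern whose row $j$ consists of $d_j$ ones followed by zeros. For $0\le u\le1$, put $m_0=0$ and
$$
m_j(u)=\sum_i\min\{x^j_i,u\},\qquad H_j(u)=2m_j(u)-m_{j-1}(u)-m_{j+1}(u),
$$
$$
\varphi_j(x)=\max_{0\le u\le1}H_j(u)\ \ge0.
$$
The function $\varphi_j$ has the form of a string length in Littelmann's path model [17], although we need no result from that theory.

Fix $0<\varepsilon<1/e$. For a subspace $V$, let $y^j_1\le\dots\le y^j_j$ be the eigenvalues of the leading $j\times j$ block of $I-P_V$. Define $x(V)$ by
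$$
\varepsilon^{2x^j_i}=\max\{y^j_i,\varepsilon^2\}.
$$
By Cauchy interlacing, this is a pattern with $k=\dim V$. A gate on bond $j$ changes only row $j$, since it acts on every other leading block by unitary conjugation.

**Lemma B.4.** *For each bond $j$, fix a subspace $V^{(j)}$ of any dimension. Put*
$$
\mathcal E=\sum_{s=1}^T\sum_{j\in B_s}\varphi_j\big(x(U_s^{-1}\cdots U_1^{-1}V^{(j)})\big).
$$
*Then, for every real $z$,*
$$
\pi(\mathcal E\ge z)\le\big(C\log(1/\varepsilon)\big)^L\varepsilon^{\beta z}.
$$

*Proof.* Let $G$ be a fixed positive definite matrix and $g$ a Haar gate on bond $j$. Let $\Delta_i$ be the leading principal minors of $g^{-1}Gg$, with $\Delta_0=1$. Only $\Delta_j$ depends on $g$.

Let $Q$ be the $2\times2$ Schur complement of the leading $(j-1)$-block in the leading $(j+1)$-block of $G$. Then
$$
\Delta_j=\Delta_{j-1}\,v^*Qv,\qquad \det Q=\Delta_{j+1}/\Delta_{j-1},
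$$
where $v$ is uniform on the unit sphere of $\mathbb F^2$. Evaluating $\int_{\mathbb F^2}e^{-\xi^*Q\xi}d\xi$ in polar coordinates gives $\mathbb E(v^*Qv)^{-\beta}=(\det Q)^{-\beta/2}$. We obtain the classical normalization of the Poisson kernel,
$$
\mathbb E_g\left(\frac{\sqrt{\Delta_{j-1}\Delta_{j+1}}}{\Delta_j}\right)^{\beta}=1. \tag{B2}
$$

Take $G=I-P_V+\varepsilon^{2u}P_V$. For $0\le y\le1$, the number $y+\varepsilon^{2u}(1-y)$ lies between $\max\{y,\varepsilon^{2u}\}$ and twice that value. For the pattern of $g^{-1}V$, we therefore have
$$
\varepsilon^{2m_i(u)}\le\Delta_i\le2^N\varepsilon^{2m_i(u)}.
$$
Thus (B2) gives $\mathbb E_g\,\varepsilon^{-\beta H_j(u)}\le2^{\beta N}$ for each fixed $u$.

The function $H_j$ is $4N$-Lipschitz. Summing over a grid of values of $u$ with spacing $1/\log(1/\varepsilon)$ yields
$$
\mathbb E_g\,\varepsilon^{-\beta\varphi_j(x(g^{-1}V))}\le C\log(1/\varepsilon),
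$$
uniformly in $V$.

The other gates of the same layer do not affect rows $j-1,j,j+1$. Successive conditioning therefore gives $\mathbb E\,\varepsilon^{-\beta\mathcal E}\le(C\log(1/\varepsilon))^L$. Markov's inequality completes the proof. ∎

## Appendix C: Proof of main results

### 1. The deterministic inequality

**Proposition C.1.** *Let $W$ be realizable. Let $x(0),\dots,x(T)$ be patterns with $x(0)=d(W)$ and $x(T)=\bar d$, such that step $s$ changes only rows in $B_s$. Then*
$$
\mathcal E:=\sum_{s=1}^T\sum_{j\in B_s}\varphi_j(x(s))\ \ge\ \min\{\kappa_T(W),k\ell\}.
$$

*Proof.* **Step 1: a telescoping identity.** Interlacing forces $x^j_i=1$ for $i\le j-\ell$ and $x^j_i=0$ for $i>k$. Call the other entries *free*. There are $k\ell$ of them, and rows $1$ and $N-1$ each have exactly one.

For $1\le j\le N-1$, let $R_j$ be the sum of the free entries of row $j$, and let $a_j$ be the largest of them. Set $R_0=R_N=0$. Interlacing gives
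$$
a_1\le\dots\le a_\ell\ge\dots\ge a_{N-1}.
$$
It also shows that at most one free entry in rows $j\pm1$ can exceed $a_j$. This entry is $a_{j+1}$ if $j<\ell$ and $a_{j-1}$ if $j>\ell$, and there is none if $j=\ell$. The forced entries contribute $u\max\{j-\ell,0\}$ to $m_j(u)$. Consequently,
$$
H_j(a_j)=2R_j-a_j-R_{j-1}-R_{j+1}+
\begin{cases}a_{j+1},&j<\ell,\\0,&j=\ell,\\a_{j-1},&j>\ell.\end{cases}
$$

Sum this over $j\in B_s$. A row $i\in B_{s-1}$ contributes $-(2R_i-a_i)$ if $i\ne\ell$, and $-(2R_\ell-2a_\ell)$ if $i=\ell$. This remains true at the ends of the chain, where the missing term $R_i-a_i$ is zero. With $\Phi_s(x)=\sum_{j\in B_s}(2R_j-a_j)$, we get
$$
\sum_{j\in B_s}H_j(a_j)=\Phi_s(x)-\Phi_{s-1}(x)+a_\ell\,\mathbf 1\{\ell\in B_{s-1}\}. \tag{C1}
$$
The same calculation applies to the truncated array $\min\{x,u\}$. Truncation does not change $H_j$ on $[0,u]$.

Write
$$
\Phi^u(s)=\Phi_s(\min\{x(s),u\}),\qquad \Phi(s)=\Phi^1(s),\qquad a(s)=a_\ell(x(s)),
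$$
$$
\mathcal S=\{0\le s<T:\ell\in B_s\}=\{0\le s<T:s\equiv T-N \pmod 2\}.
$$
Rows in $B_{s-1}$ are unchanged at step $s$. So (C1) implies, for every $u\in[0,1]$,
$$
\sum_{j\in B_s}\varphi_j(x(s))\ge\Phi^u(s)-\Phi^u(s-1)+\min\{a(s-1),u\}\,\mathbf 1\{s-1\in\mathcal S\}. \tag{C2}
$$

**Step 2: the terminal value.** For $\bar d$, all free entries equal $1$ and $H_j(1)=\mathbf 1\{j=k\}$. Counting entries and applying (C1) give, respectively,
$$
\Phi_T(\bar d)+\Phi_{T-1}(\bar d)=2k\ell-(N-1),\qquad \Phi_T(\bar d)-\Phi_{T-1}(\bar d)=\mathbf 1\{N\text{ even}\}.
$$
With $f=\lfloor(N-1)/2\rfloor$, it follows that
$$
\Phi(T)+f=k\ell. \tag{C3}
$$

**Step 3: comparison with sorting.** Put $\kappa'=\Phi(T)-\Phi(0)+|\mathcal S|$, which depends only on the two endpoints. For a profile, $H_j(u)=u(b_j-b_{j+1})$. At a peak, $d_j\ge1$ and $d_j=d_{j+1}\ge j+1-\ell$, so $a_j=1$. The sorting history has no valley in $B_s$ at time $s$. For that history, the left side of (C1) therefore counts the peaks in $B_s$. Summing over $s$ and using $a_\ell\le1$ gives
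$$
\kappa_T(W)\le\kappa'. \tag{C4}
$$

**Step 4: the last layers.** We claim that
$$
a(s)=1\quad\text{if } s\in\mathcal S\text{ and }s\ge T-N+2. \tag{C5}
$$
Consider the chain of $N-1$ free entries
$$
x^\ell_1\ge x^{\ell-1}_1\ge\dots\ge x^1_1\ge x^2_2\ge\dots\ge x^k_k,
$$
and call them $z_0,\dots,z_{N-2}$. Consecutive entries lie in adjacent rows. The row of $z_i$ thus belongs to $B_{s+i}$ and is unchanged at step $s+i+1$. Hence, for $0\le i<T-s$,
$$
z_i(s+i)=z_i(s+i+1)\ge z_{i+1}(s+i+1).
$$
It follows that $a(s)=z_0(s)\ge z_{T-s}(T)=1$.

**Step 5: conclusion.** If $a(s)=1$ for all $s\in\mathcal S$, summing (C2) with $u=1$ gives $\mathcal E\ge\kappa'$, and (C4) finishes the proof.

Otherwise let $u=\min_{s\in\mathcal S}a(s)<1$, attained at $s_0$. By (C5) and parity, $s_0\le T-N$. All free entries of $x(s_0)$ are at most $u$, so $\Phi^u(s_0)=\Phi(s_0)$. All entries of $x(0)$ are $0$ or $1$, so $\Phi^u(0)=u\Phi(0)$.

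Use (C2) at level $u$ for the steps $s\le s_0$. They contribute at least
$$
\Phi(s_0)-u\Phi(0)+u\,|\mathcal S\cap[0,s_0)|.
$$
Use (C2) at level $1$ for the remaining steps. The set $\mathcal S\cap[s_0,T)$ contains exactly $f$ times covered by (C5). These steps therefore contribute at least
$$
\Phi(T)-\Phi(s_0)+u\,|\mathcal S\cap[s_0,T)|+(1-u)f.
$$
Adding the two bounds and applying (C3) and (C4), we obtain
$$
\mathcal E\ge u\kappa'+(1-u)k\ell\ge\min\{\kappa_T(W),k\ell\}.\qquad∎
$$

### 2. Proof of Theorem III.2

Put $\mu=\min\{\kappa_T(W),k\ell\}$. Lemmas B.2 and B.3 give $\pi(\mathcal A_\varepsilon)\ge c\varepsilon^{\beta\mu}$.

For the converse, consider the patterns $x(s)=x(W_s)$. On $\mathcal A_\varepsilon$, every unit vector $v\in E_k$ satisfies
$$
v^*(I-P_{W_T})v=\|(I-P_{W_T})v\|^2\le\varepsilon^2.
$$
The leading $j$-block thus has at least $\min\{j,k\}$ eigenvalues not exceeding $\varepsilon^2$. Hence $x(T)=\bar d$.

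The kernel of the leading $j$-block of $I-P_W$ is $W\cap E_j$. So the deterministic pattern $x(0)$ tends to $d(W)$ as $\varepsilon\to0$.

The sequences of patterns that obey the update rule and end at $\bar d$ form a compact set, on which $\mathcal E$ is continuous. By Proposition C.1, for each $\eta>0$ and all small $\varepsilon$, we therefore have $\mathcal E\ge\mu-\eta$ throughout $\mathcal A_\varepsilon$. Lemma B.4, with every $V^{(j)}=W$, gives
$$
\pi(\mathcal A_\varepsilon)\le(C\log(1/\varepsilon))^L\varepsilon^{\beta(\mu-\eta)}.
$$
Letting $\eta\to0$ and using (A3) proves $2\lambda=\beta\mu$. ∎

### 3. Proof of Corollary III.3

(1) Build $d^*$ from the word $1^k0^\ell$. The $a$-th one from the right and the $b$-th zero from the left can be exchanged only on bond $k+b-a$, after the exchanges $(a-1,b)$ and $(a,b-1)$. By induction, this happens in lowering step $a+b-1$. Hence $\sum_j(\bar d_j-d^*_j(0))=M_T$.

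The subspaces with profile $d$ form a Schubert cell of real dimension $\beta\sum_j(\bar d_j-d_j)$. By (B1), the image of the model has dimension $\beta M_T$. Each Fisher matrix is the pullback of a positive definite form by an analytic map, so its maximal rank is this dimension.

(2) For $W=E_k$, only the $\lceil T/2\rceil$ comparisons on bond $k$ are unequal. Now let $W$ be any realizable subspace. If a layer has no unequal comparison, the word is unchanged, and the next layer has one because the word is not constant. The last layer has one on bond $k$. Hence $\kappa_T(W)\ge1+\lfloor(T-1)/2\rfloor=\lceil T/2\rceil$.

(3) By Lemma B.1, almost every circuit of depth $T_0$ produces the profile with exchanges $a+b\le T_0+1$. Since $T_0\le N-1$, its valleys correspond exactly to the exchanges with $a+b=T_0+1$. They lie in $B_1$, because $T-T_0$ is even. The profile has no peak in $B_1$, having just been lowered there. The first sorting layer therefore undoes these exchanges and counts nothing else. Inductively, the first $T_0$ layers count $M_{T_0}$ and reach $\bar d$. The remaining layers count $(T-T_0)/2$. ∎

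### 4. Proof of Theorem III.4

Put $\bar K=\mathbb E_\theta[K]$ and $X=\sigma_B-\rho$. Let $X_0$ be the orthogonal projection of $X$ onto the tangent space $T_\rho\mathcal M$. Since $\mathcal M$ is a compact smooth manifold, the normal component of $\rho_V-\rho$ is $O(\|\rho_V-\rho\|^2)$. Averaging and using (A1) give
$$
\|X\|\le C\bar K^{1/2},\qquad \|X-X_0\|\le C\bar K.
$$
Taylor expansion on $\mathcal C$ then yields
$$
D(\rho\|\sigma_B)=\tfrac12J^Q[X_0]+O(\bar K^{3/2}),\qquad
\mathrm{KL}(q\|\mathbb E_\theta[p(\cdot|\theta)])=\tfrac12J[X_0]+O(\bar K^{3/2}).
$$
By Proposition II.1(3), the nonnegative variables $n\bar K$ are uniformly integrable. Also, $\bar K$ is bounded and tends to zero in probability. Hence $\mathbb E_{X^n}\bar K^{3/2}=o(1/n)$. Proposition II.1(2) now gives the two inequalities.

Suppose $W$ is a coordinate subspace. Consider the monomial matrices $A$ that preserve $W$ and have nonzero entries in $\{\pm1\}$ if $\beta=1$, or in $\{\pm1,\pm i\}$ if $\beta=2$. Each $\Gamma(A)$ is a product of fermionic swaps and Clifford phase gates, so it is a Clifford unitary. It fixes $\rho$ and preserves both measurements. Thus $J$ and $J^Q$ are invariant under these matrices.

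On $T_\rho\mathcal M\cong\mathbb F^{\ell\times k}$, the matrices permute rows and columns and multiply them by the allowed phases. In an invariant real quadratic form, sign changes remove all cross terms between different entries. Permutations, together with multiplication by $i$ when $\beta=2$, then force a multiple of the squared Frobenius norm. Hence $r_-=r_+$. For the Haar measurement, unitary invariance extends this conclusion to every $W$. ∎

### 5. Proof of Theorem III.5

By (A1) and (A2), $K\asymp\sum_{i\ne j}|U_{ij}|^2$.

*Lower bound.* Let $w$ be the largest odd integer not exceeding $\min\{\sqrt T,N/2\}$. Then $w\ge\frac16\min\{\sqrt T,N\}$. Take the centers $i=w,3w,5w,\dots$ with $i\le N-w$. There are at least $N/(4w)$ of them, and their windows $|j-i|<w$ are disjoint. Apply Lemma B.4 with $V^{(j)}=E_i$ in the window of $i$, and with arbitrary subspaces elsewhere.

Fix a center $i$ and follow the pattern of $U_s^{-1}\cdots U_1^{-1}E_i$. Let $\delta_j(s)\ge0$ be the value of $\min\{i,j\}-m_j(1)$ at time $s$. Then $\delta_0=\delta_N=0$ and $\delta(0)=0$. On the event $K\le c\varepsilon^2$, with $c$ small enough, we also have $\delta(T)=0$, as in Appendix C.2. Moreover,
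$$
H_j(1)=\mathbf 1\{j=i\}+\delta_{j-1}+\delta_{j+1}-2\delta_j .
$$

Define weights in $[0,1]$, vanishing outside the window, by
$$
\omega(j,s)=\max\Big\{0,\ 1-\frac{(j-i)^2+T-s}{w^2}\Big\}.
$$
Convexity of the positive part gives
$$
\Omega(j,s):=\omega(j-1,s+1)+\omega(j+1,s+1)-2\omega(j,s)\ge0.
$$
Use $\varphi_j\ge\omega(j,s)H_j(1)$ and sum by parts, noting that $\delta_{j\pm1}(s)=\delta_{j\pm1}(s-1)$ for $j\in B_s$. The window contributes to $\mathcal E$ at least
$$
\sum_{\substack{1\le s\le T\\ T-s\text{ even}}}\omega(i,s)+\sum_{s=1}^{T-1}\sum_{j\in B_s}\delta_j(s)\,\Omega(j,s)\ \ge\ \frac12\int_0^{w^2}\Big(1-\frac t{w^2}\Big)dt=\frac{w^2}4 .
$$
Thus $\mathcal E\ge Nw/16$ on the event. Lemma B.4 and Proposition II.1(1) give $\lambda\ge Nw/32$, which implies the stated bound.

*Upper bound.* We first show that a Haar brickwork circuit on $w$ modes satisfies
$$
\pi(\|U-I\|\le\varepsilon)\ge c\,\varepsilon^{w^2}. \tag{C6}
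$$
If $T$ is odd, split the middle layer into a product of two independent Haar layers. Then $U$ has the law of $AA'^{-1}$, with $A,A'$ independent and identically distributed. Partition the unitary group into $O(\varepsilon^{-w^2})$ cells of diameter $\varepsilon$. By the Cauchy–Schwarz inequality, $A$ and $A'$ share a cell with probability at least $c\varepsilon^{w^2}$.

If $T$ is even, append one more layer. The product $U_1\cdots U_{T+1}$ is conjugate to $(U_{T+1}U_1)U_2\cdots U_T$, which has the law of $U$. So (C6) holds in this case too.

Now put $w=\min\{N,\lceil\sqrt T\rceil\}$ and cut the chain at the bonds divisible by $w$. Require every gate on a cut bond to be within $\varepsilon$ of the identity, which has probability at least $c\varepsilon^3$ per gate. Require the circuit within each block to be within $\varepsilon$ of the identity as well. These events are independent, and together they imply $K\le C\varepsilon^2$. By (C6),
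$$
2\lambda\le3T\lfloor(N-1)/w\rfloor+Nw\le5N\min\{\sqrt T,N\}.\qquad∎
$$
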